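# Effective Dimension and Data Selection in Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few of its $n$ training examples a regularized kernel method needs, when examples may be kept or discarded but never weighted or relabeled. We assume a bounded kernel, a smooth and locally strongly convex loss, and a risk minimizer of bounded norm in the Hilbert space. Let $d_\lambda$ be the effective dimension at scale $\lambda$ in its supremum form, so that $n\asymp d_\varepsilon/\varepsilon$ random examples give excess risk $O(\varepsilon)$.

For least squares with bounded labels and for logistic regression, $O(d_\varepsilon/\sqrt\varepsilon)$ of these examples give the same bound with unchanged regularization. For logistic regression with both label probabilities bounded below, a biased selection and stronger regularization reduce this to $O(d_{\sqrt\varepsilon}/\sqrt\varepsilon)$. If $d_\lambda=O(\lambda^{-1/\beta})$, then $O(\sqrt n)$ examples therefore attain the $n$-sample minimax rate, for every $\beta\ge1$. For least squares with Gaussian noise, $O(d_\varepsilon\ln n)$ examples suffice. In the worst case over kernels and distributions with the given effective dimension, the first two sizes are optimal up to constants and the third up to the logarithm.

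## 1 Introduction

A kernel method fitted to $n$ examples returns a predictor with $n$ coefficients. Zhang [17] showed that its generalization is governed by an effective dimension of order at most $\sqrt n$, and suggested making this smaller number of parameters explicit. Nyström methods [1, 12] do so by changing the estimator: they pick a small basis and fit it to all $n$ examples. In this paper we keep the method and delete examples.

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$, and let $\hat E$ denote the empirical mean. Let $H$ be a separable reproducing kernel Hilbert space with $p(x)=\langle p,\phi_x\rangle$ and $\|\phi_x\|_H\le1$. For a loss $f$, put $L(p)=Ef(p(x),y)$. On a subset $S\subset\{1,\dots,n\}$ the learner computes

$$\hat p_{S,\lambda}=\arg\min_{p\in H}\ \frac1{|S|}\sum_{i\in S}f(p(x_i),y_i)+\frac\lambda2\|p\|_H^2 .\tag{1}$$

With $\Sigma=E\phi_x\phi_x^T$ and $Q_\lambda=(\Sigma+\lambda I)^{-1}$, the quantities introduced in [17] are

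$$D_\lambda=E\|\phi_x\|_{Q_\lambda}^2\ \le\ M_\lambda^2=\sup_x\|\phi_x\|_{Q_\lambda}^2\ \le\ 1/\lambda .$$

For $0<\lambda\le1$, let $d_\lambda$ be any known non-increasing function with $\max(1,M_\lambda^2)\le d_\lambda\le1/\lambda$. Section 5 shows why the supremum is needed.

Suppose $p_*$ minimizes $L$ over $H$. The whole sample gives excess risk $O(\varepsilon)$ when $n\asymp d_\varepsilon/\varepsilon$. We look for the smallest $S$ such that

$$L(\hat p_{S,\lambda})\le L(p_*)+C\varepsilon .$$

The answers are below. The last column takes $d_\lambda\asymp\lambda^{-1/\beta}$ and $\varepsilon\asymp n^{-\beta/(\beta+1)}$.

| Problem | $\lambda$ in (1) | Size of $S$ | In terms of $n$ |
|---|---|---|---|
| least squares or logistic, bounded labels | $\varepsilon$ | $d_\varepsilon/\sqrt\varepsilon$ | $n^{(\beta+2)/(2\beta+2)}$ |
| logistic, label probabilities bounded below | $\asymp\sqrt\varepsilon$ | $d_{\sqrt\varepsilon}/\sqrt\varepsilon$ | $\sqrt n$ |
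| least squares, Gaussian noise | $\asymp\varepsilon\ln n$ | $d_\varepsilon\ln n$ | $n^{1/(\beta+1)}\ln n$ |

In the worst case over kernels and distributions, each size is optimal apart from the logarithm, even if $\lambda$ may be chosen freely.

The second row is the main result, and its mechanism is as follows. Because examples are indivisible, a subset of size $m$ incurs a rounding error of order $d_\lambda/m$. A larger $\lambda$ lowers this error but shrinks the predictor. Label noise lets us undo the shrinkage, by favoring examples whose labels pull against it. This works until $\lambda$ reaches order $\sqrt\varepsilon$.

The closest earlier result known to us is supervised kernel thinning [6], which builds on [5] and runs kernel ridge regression on $\sqrt n$ unweighted examples. Its guarantees are nearly optimal in $n$ for finite-rank kernels, but polynomially slower than the full-sample rate for infinite-dimensional ones. Unlike our method, it needs no preliminary fit. Like other discrepancy-based coresets [4, 8], it makes the subset imitate the sample. We will see that $\sqrt n$ examples do not suffice in general if the regularization of the full sample is retained.

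Data selection for fixed empirical risk minimizers in finite dimension is studied in [7], and selection by a teacher who knows the target in [11]. Benefits of biased selection were found in high-dimensional asymptotic models in [9, 13]. See [16] for recent work on random subsampling for kernel methods.

## 2 Loss function and label resolution

We assume that $f(\cdot,y)$ is twice continuously differentiable, that $f''\le c_u$, and that for every $R$ we have $f''(t,y)\ge c_l(R)>0$ when $|t|\le R$. As in [17], the Bregman distance then satisfies

$$\frac{c_l(R)}2(t-s)^2\le f(t,y)-f(s,y)-f'(s,y)(t-s)\le\frac{c_u}2(t-s)^2\tag{2}$$

for $|s|,|t|\le R$. Non-negativity and the upper bound hold for all $s,t$.

The *residual* of $p$ is $r_p(x,y)=-f'(p(x),y)$. For least squares, $f=(t-y)^2/2$, it is $y-p(x)$. For the logistic loss, $f=\ln(1+e^{-2yt})$ with $y=\pm1$, it is $y-\tanh p(x)$.

Write $\phi_i=\phi_{x_i}$. Given a probability vector $\pi$, a function $q$ minimizes $\sum_i\pi_if(p(x_i),y_i)+\frac\lambda2\|p\|_H^2$ exactly when

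$$\lambda q=\sum_i\pi_i\,r_q(x_i,y_i)\,\phi_i .\tag{3}$$

Thus what selection can achieve depends on the residuals that are available.

**Definition 2.1** *Fix $c_0,c_1\ge1$. Given $q\in H$ and $\tau>0$, let $\sigma(x,y)$ be the sign of $r_q(x,y)$ if $\tau/c_0\le|r_q(x,y)|\le c_0\tau$, and $0$ otherwise. The labels have resolution $\tau$ at $q$, with frequency $\rho>0$, if for almost every $x$ both $P(\sigma=1\mid x)$ and $P(\sigma=-1\mid x)$ lie in $[\rho,c_1\rho]$.*

In the following two cases this holds at every $q$ with $\|q\|_H\le A$.

- For the logistic loss with $P(y=1\mid x)$ bounded away from $0$ and $1$, it holds with $\tau=1$ and constant $\rho$. This includes every well-specified logistic model of bounded norm.
- For least squares with a conditional label density bounded above and below on $[-A-2,A+2]$, it holds for every $\tau\le1$, with $c_0=2$ and $\rho\asymp\tau$. This includes Gaussian noise of fixed variance around a bounded regression function.

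For risk bounds we also use the following assumption.

**(P)** $L$ has a finite minimum over $H$, attained at $p_*$, with $\|p_*\|_H\le A$ and $E[r_{p_*}^2\mid x]\le c_2$.

Write $\|h\|_2^2=Eh(x)^2$. Under (P) we have $Er_{p_*}\phi_x=0$, so (2) gives

$$L(p)-L(p_*)\le\frac{c_u}2\|p-p_*\|_2^2 .\tag{4}$$

Below, $n\ge3$, and $C,c$ denote positive constants depending only on $f,A,c_0,c_1,c_2$. A constant $C$ in a hypothesis is understood to be sufficiently large. The external results we use are stated in Appendix A.

## 3 A one-sided ratio inequality

Let $|h|_\varepsilon^2=\|h\|_2^2+\varepsilon\|h\|_H^2$, so that $|h(x)|\le\sqrt{d_\varepsilon}\,|h|_\varepsilon$. In the setting of Definition 2.1, put $\sigma_i=\sigma(x_i,y_i)$ and

$$\hat E'g=\frac1{n\rho}\sum_{i:\ \sigma_i\ne0}g(x_i,y_i).$$

Each example pulls the predictor in only one direction. The next lemma shows that together the examples control it from both sides.

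**Lemma 3.1** *Let $0<\varepsilon\le1$. If $n\ge Cd_\varepsilon\ln^3n$, then with probability at least $0.99$, for all $h\in H$,*

$$|h|_\varepsilon^2\le4\big(\hat Eh^2+\varepsilon\|h\|_H^2\big).\tag{5}$$

*If the labels have resolution $\tau$ at a fixed $q$ with frequency $\rho$, and $n\rho\ge Cd_\varepsilon\ln^3n$, then with probability at least $0.99$, for all $h\in H$,*

$$|h|_\varepsilon^2\le4\big(\hat E'(\sigma h)_+^2+\varepsilon\|h\|_H^2\big),\qquad \hat E'|h|\le C|h|_\varepsilon,\qquad1\le\hat E'1\le C.\tag{6}$$

**Proof** The class $\{h:|h|_\varepsilon\le1\}$ is bounded by $\sqrt{d_\varepsilon}$, and its Rademacher complexity on any $n$ points is at most $\sqrt{d_\varepsilon/n}$. Apply Proposition A.1 to the loss $(\sigma t)_+^2$. Since $E(\sigma h)_+^2\ge\rho\|h\|_2^2$, with probability at least $0.998$ every $h$ with $|h|_\varepsilon=1$ satisfies

$$\|h\|_2^2\le2\hat E'(\sigma h)_+^2+\frac{Cd_\varepsilon\ln^3n}{n\rho}\le2\hat E'(\sigma h)_+^2+\frac12 .$$

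Adding $\varepsilon\|h\|_H^2$ to both sides and using homogeneity proves the first part of (6). The same argument with the loss $t^2$ proves (5).

Symmetrization and contraction give

$$E\sup_{|h|_\varepsilon\le1}\hat E'|h|\le2c_1+4\sqrt{2c_1d_\varepsilon/(n\rho)},$$

so the second part of (6) follows from Markov's inequality. Finally, $\hat E'1$ has mean in $[2,2c_1]$ and variance at most $2c_1/(n\rho)$. $\square$

We will also need a standard bound for the full sample, of the kind proved in [17].

**Lemma 3.2** *Assume (P), $0<\varepsilon\le1$ and $n\ge Cd_\varepsilon(\varepsilon^{-1}+\ln^3n)$. Let $F(p)=\hat Ef(p(x),y)+\frac\varepsilon2\|p\|_H^2$. With probability at least $0.98$, (5) holds and every $p$ with $F(p)\le F(p_*)$ satisfies $\|p-p_*\|_H<5A$ and $\|p-p_*\|_2^2\le C\varepsilon$.*

**Proof** The vector $g=\hat Er_{p_*}\phi_x$ has $E\|g\|_{Q_\varepsilon}^2\le c_2d_\varepsilon/n$. Suppose $F(p_*+\delta)\le F(p_*)$ and $\|\delta\|_H\le5A$. By (2) and (5),

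$$c|\delta|_\varepsilon^2+\frac\varepsilon4\|\delta\|_H^2\le\|g\|_{Q_\varepsilon}|\delta|_\varepsilon+\varepsilon A\|\delta\|_H .$$

With probability at least $0.99$ we have $\|g\|_{Q_\varepsilon}^2\le2c\varepsilon A^2$, and then

$$\frac c2|\delta|_\varepsilon^2+\frac\varepsilon4\|\delta\|_H^2\le\varepsilon A^2+\varepsilon A\|\delta\|_H .$$

This gives $|\delta|_\varepsilon^2\le C\varepsilon$ and excludes $\|\delta\|_H=5A$. Convexity of $F$ then excludes larger norms. $\square$

## 4 Weighting, rounding and bounds on the subset size

The construction has two steps. First we find weights under which a strongly regularized learner returns nearly a prescribed function. Then we round the weights to a subset.

**Lemma 4.1** *Let $\|q\|_H\le A$, $\sqrt\varepsilon\le\tau\le1$ and $\mu=\tau\sqrt\varepsilon$. Assume (6). Then there are a probability vector $\pi$, a number $\lambda\in[c\mu,\mu]$ and a function $\tilde q$ that satisfy (3), with $\tilde q$ in place of $q$, and*

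$$|\tilde q-q|_\varepsilon^2\le C\varepsilon,\qquad\max_i\pi_i\le\frac{C\sqrt{d_\varepsilon}}{n\rho},\qquad\sum_i\pi_i\phi_i\phi_i^T+\lambda I\succeq c(\Sigma+\mu I).$$

*Moreover, the residuals $\tilde r_i=r_{\tilde q}(x_i,y_i)$ satisfy $\sum_i\pi_i\tilde r_i^2\,1(|\tilde r_i|>2c_0\tau)\le C\mu$.*

**Proof** Put $\kappa=\tau/\sqrt\varepsilon$, so that $\mu=\kappa\varepsilon$. Let $\tilde q$ minimize the convex functional

$$J(p)=\hat E'f(p(x),y)+\frac\kappa2\hat E'\big(\sigma\cdot(q-p)\big)_+^2+\frac\mu2\|p\|_H^2 .\tag{7}$$

Write $h=q-\tilde q$ and $t_i=(\sigma_ih(x_i))_+$. Let $\Delta_i\ge0$ be the middle expression of (2) with $s=q(x_i)$ and $t=\tilde q(x_i)$. From $J(\tilde q)\le J(q)$ and (6),

$$\hat E'\Delta+\frac\kappa2\big(\hat E't^2+\varepsilon\|h\|_H^2\big)\le c_0\tau\hat E'|h|+\mu A\|h\|_H\le C\tau|h|_\varepsilon .$$

By (6) the left side is at least $\kappa|h|_\varepsilon^2/8$. Hence $|h|_\varepsilon\le C\sqrt\varepsilon$, and in particular $\|\tilde q\|_H\le C$. Now (2) gives $\Delta_i\ge c\,h(x_i)^2$, so the same display yields

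$$\hat E'h^2+\kappa\hat E't^2\le C\mu .\tag{8}$$

The first order condition for (7) is

$$\mu\tilde q=\hat E'(\tilde r+\kappa\sigma t)\phi .$$

The residual is non-increasing in the prediction. So whenever $t_i>0$,

$$\sigma_i\tilde r_i\ge\sigma_ir_q(x_i,y_i)\ge\tau/c_0 .$$

The extra term $\kappa\sigma_it_i$ therefore has the sign of $\tilde r_i$, and can be absorbed into a positive weight. Define $w_i=1+\kappa t_i/|\tilde r_i|$ if $t_i>0$, and $w_i=1$ otherwise. Then

$$\mu\tilde q=\hat E'w\tilde r\phi,\qquad1\le w_i\le1+c_0|h(x_i)|/\sqrt\varepsilon\le C\sqrt{d_\varepsilon}.$$

By (6), $W=\hat E'w$ lies in $[1,C]$. Set $\lambda=\mu/W$, and set $\pi_i=w_i/(n\rho W)$ if $\sigma_i\neq0$ and $\pi_i=0$ otherwise. This gives (3) and the bound on $\pi_i$. The operator inequality follows from (6), because $w_i\ge1$ and $\varepsilon\le\mu$.

Finally, when $\sigma_i\ne0$ we have $|\tilde r_i|\le c_0\tau+c_u|h(x_i)|$. If $|\tilde r_i|>2c_0\tau$, it follows that $|\tilde r_i|\le2c_u|h(x_i)|$. Since $t_i\in\{0,|h(x_i)|\}$, we then have

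$$w_i\tilde r_i^2=\tilde r_i^2+\kappa t_i|\tilde r_i|\le C\big(h(x_i)^2+\kappa t_i^2\big).$$

The last claim follows from (8). $\square$

Sampling $m$ examples independently from $\pi$ would give squared error of order $d/m$, where $d$ is the effective dimension. For bounded residuals, the next lemma obtains $(d/m)^2$. It combines the bit-by-bit rounding of [10] with the Gram–Schmidt walk [2]. The difficulty is that in infinite dimension the rounding error need not be small in the regularized norm. We therefore split off an explicit correction and bound it pointwise.

**Lemma 4.2** *Fix a sample and an integer $m$. Let $\pi,\lambda,q$ satisfy (3), with $\max_i\pi_i\le1/m$ and $\|q\|_H\le R$. Assume that $V=\sum_i\pi_i\phi_i\phi_i^T+\lambda I$ satisfies $BV\succeq\Sigma+\mu I$, where $B\ge1$ and $0<\mu\le1$. Put $d=Bd_\mu$ and $r_i=r_q(x_i,y_i)$. For a threshold $b>0$, put*

$$\eta^2=\Big(\frac{bd}m\Big)^2+\frac dm\sum_i\pi_ir_i^2\,1(|r_i|>b).$$

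*Suppose $m\ge Cd\ln2n$ and $\eta^2(d+\ln2n)\le1/C$. Then a randomized polynomial-time procedure returns a set $S$ of size $m$ such that, with probability at least $0.98$,*

$$\|\hat p_{S,\lambda}-q\|_2\le C\eta .$$

*Here the constants depend only on $f,R,B$.*

**Proof** Let $u_x=V^{-1/2}\phi_x$, so that $\|u_x\|^2\le d$ for all $x$. Write $u_i=u_{x_i}$ and split $r_iu_i=a_i+a_i'$, where $a_i=r_iu_i1(|r_i|\le b)$.

*The procedure.* Choose $T$ with $n2^{-T}\max(1,\max_ir_i^2/b^2)\le1$. Round each $m\pi_i$ up or down to a multiple $\nu_i^T\in[0,1]$ of $2^{-T}$, keeping the sum equal to $m$.

For $k=T,\dots,1$, let $O_k$ be the set of indices for which $2^k\nu_i^k$ is odd. Its size is even, so we can divide it into pairs. To the $l$-th pair $(i,j)$ attach the vector

$$\frac1{\sqrt2}\Big(e_l,\ \frac{a_i-a_j}{2b\sqrt d}\Big),$$

where the $e_l$ are orthonormal. Draw signs $\xi_l$ by Proposition A.2. Put $z_i^k=\xi_l$ and $z_j^k=-\xi_l$, with $z^k=0$ outside $O_k$, and set

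$$\nu^{k-1}=\nu^k+2^{-k}z^k .$$

The weights stay in $[0,1]$, their sum stays $m$, and zero weights stay zero. Thus $\nu^0$ is the indicator of a set $S$ of size $m$. Given the past, $z^k$ is $C$-subgaussian and $\sum_iz_i^ka_i$ is $Cb\sqrt d$-subgaussian. Also, $2^k\nu_i^k\ge1$ for every $i$ in the support of $\nu^k$, which contains $O_k$.

*The second moment operator.* Let $U_k=\frac1m\sum_i\nu_i^ku_iu_i^T$ and $U=\sum_i\pi_iu_iu_i^T\preceq I$. We have $\sum_{i\in O_k}(u_iu_i^T)^2\preceq2^kmd\,U_k$. With $\gamma^2=d\ln(2n)/m$, Proposition A.3 gives

$$E\big[\|U_{k-1}-U_k\|\ \big|\ \text{past}\big]\le C2^{-k/2}\gamma\|U_k\|^{1/2}.$$

Therefore $Z=\|U_T-U\|+\sum_k\|U_{k-1}-U_k\|$ satisfies $EZ\le d/m+C\gamma\sqrt{1+EZ}$, and so $EZ\le C\gamma$. As $\gamma$ is small, $\|U_0-U\|\le1/2$ with probability at least $0.99$. In that case

$$\frac12V\preceq\frac1m\sum_{i\in S}\phi_i\phi_i^T+\lambda I\preceq\frac32V.\tag{9}$$

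*The gradient.* Let $F_S$ be the objective in (1). By (3), $\nabla F_S(q)=-V^{1/2}(g+g')$, where

$$g=\frac1m\sum_i(\nu_i^0-\nu_i^T)a_i,\qquad g'=\frac1m\sum_i(\nu_i^0-\nu_i^T)a_i'+\frac1m\sum_i(\nu_i^T-m\pi_i)r_iu_i .$$

The last term of $g'$ has norm at most $b\sqrt d/m\le\eta$. The first term is a sum of martingale differences. Since $E\nu^k=\nu^T$, its second moment is at most

$$\frac C{m^2}\sum_k4^{-k}E\sum_{i\in O_k}\|a_i'\|^2\le\frac C{m^2}\sum_i\nu_i^T\|a_i'\|^2\le C\eta^2,$$

where the last step uses the choice of $T$. Hence $E\|g'\|^2\le C\eta^2$.

*The correction.* Put $h=V^{-1/2}g=\sum_kh_k$, where

$$h_k(x)=\frac{2^{-k}}m\Big\langle\sum_iz_i^ka_i,\ u_x\Big\rangle .$$

For each $x$, given the past, $h_k(x)$ is $C2^{-k}\eta$-subgaussian. So $h(x)$ is $C\eta$-subgaussian, and

$$E\|h\|_2^2+E\sum_i\pi_ih(x_i)^2\le C\eta^2,\qquad E\max_i|h(x_i)|\le C\eta\sqrt{\ln2n}.$$

We also need to bound $h$ on $S$, although the two are dependent. The support of $\nu^k$ contains $S$, has at most $2^km$ elements, and is determined before $z^k$ is drawn. Consequently

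$$E\,\frac1m\sum_{i\in S}h_k(x_i)^2\le C2^{-k}\eta^2 .$$

Minkowski's inequality gives $E\frac1m\sum_{i\in S}h(x_i)^2\le C\eta^2$.

By Markov's inequality, with probability at least $0.98$ we have (9), $\max_i|h(x_i)|\le1$, and

$$\|g'\|^2+\|h\|_2^2+\sum_i\pi_ih(x_i)^2+\frac1m\sum_{i\in S}h(x_i)^2\le C\eta^2.\tag{10}$$

*Locating the minimizer.* We have $V^{1/2}g=Vh$, so the term $\lambda h$ cancels in the gradient at $q+h$. For some $\theta_i\in[0,c_u]$,

$$\nabla F_S(q+h)=-V^{1/2}g'-\sum_i\pi_ih(x_i)\phi_i+\frac1m\sum_{i\in S}\theta_ih(x_i)\phi_i .$$

By Cauchy–Schwarz, (9) and (10), its inner product with any $\delta\in H$ is at most $C\eta\|\delta\|_V$ in absolute value.

If $\|\delta\|_V\le d^{-1/2}$, then $|(q+h+\delta)(x_i)|\le R+2$ for all $i$. For such $\delta$, (2) and (9) give

$$F_S(q+h+\delta)-F_S(q+h)\ge c\|\delta\|_V^2-C\eta\|\delta\|_V .$$

Since $\eta\sqrt d$ is small, the right side is positive for $C\eta/c<\|\delta\|_V\le d^{-1/2}$, and this range is non-empty. By convexity, $\hat p_{S,\lambda}=q+h+\delta$ with $\|\delta\|_V\le C\eta/c$. Finally,

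$$\|\hat p_{S,\lambda}-q\|_2\le\|h\|_2+\sqrt B\,\|\delta\|_V\le C\eta.\qquad\square$$

We can now prove the main theorem. Its target $q$ is arbitrary and need not fit the data.

**Theorem 4.1** *Let $\|q\|_H\le A$, $\sqrt\varepsilon\ln n\le\tau\le1$ and $\mu=\tau\sqrt\varepsilon$. Assume that the labels have resolution $\tau$ at $q$ with frequency $\rho$, and that*

$$n\rho\ge C\Big(d_\varepsilon\ln^3n+\tau d_\mu\sqrt{d_\varepsilon/\varepsilon}\Big).\tag{11}$$

*From $q$ and the sample one can compute a subset $S$ and a parameter $\lambda$ such that, with probability at least $0.95$,*

$$|S|\le C\,\frac{\tau\,d_{\tau\sqrt\varepsilon}}{\sqrt\varepsilon},\qquad c\mu\le\lambda\le\mu,\qquad\|\hat p_{S,\lambda}-q\|_2^2\le C\varepsilon .$$

**Proof** On the event (6), take $\pi,\lambda,\tilde q$ from Lemma 4.1. We apply Lemma 4.2 to them, with constant $R$ and $B$, with $b=2c_0\tau$, and with $m=\lceil C_1\tau d_\mu/\sqrt\varepsilon\rceil$ for a large constant $C_1$. Then

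$$\eta^2\le C(\tau d_\mu/m)^2+C\mu d_\mu/m\le C\varepsilon/C_1 .$$

We have $\tau/\sqrt\varepsilon\ge\ln n$, $\varepsilon d_\mu\le1$ and $\varepsilon\ln n\le1$. So the conditions on $m$ and $\eta$ hold once $C_1$ is large. Condition (11) gives $\max_i\pi_i\le1/m$. The result follows from the triangle inequality. $\square$

Taking the target to be an estimate of $p_*$ gives a selection rule that does not require knowing $p_*$.

**Corollary 4.1** *Assume (P), $\varepsilon\le(\ln n)^{-4}$ and $n\ge Cd_\varepsilon/\varepsilon$. In each case below one can compute $S$ and $\lambda$ from the sample so that, with probability at least $0.9$, the stated bounds hold and*

$$L(\hat p_{S,\lambda})\le L(p_*)+C\varepsilon .$$

*(a) If $|f'(0,y)|\le c_2$ for all labels $y$, then $\lambda=\varepsilon$ and $|S|\le Cd_\varepsilon/\sqrt\varepsilon$.*

*(b) Let $\sqrt\varepsilon\ln n\le\tau\le1$. If the labels have resolution $\tau$ with frequency $\rho\ge\tau/c_2$ at every $q$ with $\|q\|_H\le A$, then $\lambda\asymp\tau\sqrt\varepsilon$ and $|S|\le C\tau d_{\tau\sqrt\varepsilon}/\sqrt\varepsilon$.*

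**Proof** (a) Let $q$ minimize the functional $F$ of Lemma 3.2. Then $\|q\|_H\le6A$ and $\|q-p_*\|_2^2\le C\varepsilon$. Apply Lemma 4.2 with uniform $\pi$, $\lambda=\mu=\varepsilon$, $B=4$, $b=c_2+6Ac_u$ and $m=\lceil C_1d_\varepsilon/\sqrt\varepsilon\rceil\le n$. No residual exceeds $b$, so $\eta^2\le C\varepsilon/C_1^2$, and the hypotheses hold for large $C_1$. Conclude by (4).

(b) On the first half of the sample, let $q$ minimize $F$ over the ball of radius $A$. Lemma 3.2 gives $\|q-p_*\|_2^2\le C\varepsilon$. Apply Theorem 4.1 to $q$ and the second half. Both terms in (11) are at most $\tau d_\varepsilon/\varepsilon$, because $\tau/\varepsilon\ge\ln^3n$ and $d_\mu\le d_\varepsilon\le1/\varepsilon$. So (11) holds, and (4) finishes the proof. $\square$

The three rows of the table are part (a), part (b) with $\tau=1$, and part (b) with $\tau=\sqrt\varepsilon\ln n$. The selection consists of at most two convex minimizations and the rounding. It takes $\varepsilon,\tau,\rho,d_\lambda$ and the constants as inputs.

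## 5 Lower bounds

One family of problems gives all the matching lower bounds. Let $0<\varepsilon\le\mu\le1$, and let $d\le1/\mu$ be a positive integer. The input space is $\{0,1,\dots,d\}$, the kernel $K$ is diagonal, and

$$P(0)=\frac12,\quad K(0,0)=\varepsilon,\qquad P(j)=\frac1{2d},\quad K(j,j)=d\mu\quad(1\le j\le d).$$

The target $p_*$ is the constant $\theta=\sqrt\varepsilon/2$. Then $\|p_*\|_H\le1$, and for all $\lambda>0$,

$$M_\lambda^2\le\max\big(2,\ \min(2d,\ d\mu/\lambda)\big).\tag{12}$$

**Theorem 5.1** *There is an absolute $c>0$ with the following property. Let $S$ be any collection of $m\ge1$ possible examples, with repetitions allowed, and let $\lambda>0$ be arbitrary. Suppose that $\|\hat p_{S,\lambda}-p_*\|_2^2\le c\varepsilon$ or $L(\hat p_{S,\lambda})-L(p_*)\le c\varepsilon$.*

*(a) Consider least squares with labels $\pm\tau$ of mean $\theta$, where $\sqrt\varepsilon\le\tau\le1$, or the logistic loss with labels $\pm1$ of mean $\tanh\theta$ and $\tau=1$. Then*

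$$m\ge\frac{2\tau d}{3\sqrt\varepsilon\,(1+\lambda/\mu)}\qquad\text{and}\qquad\lambda\le4\tau\sqrt\varepsilon .$$

*In particular, if $\mu=\tau\sqrt\varepsilon$, then $m\ge2\tau d/(15\sqrt\varepsilon)$.*

*(b) Consider least squares with $\mu=\varepsilon$, labels $\pm1$ of mean $\theta$ at the inputs $j\ge1$, and the noiseless label $\theta$ at input $0$. Then $m\ge d/(3\sqrt\varepsilon)$.*

*(c) For least squares with any labels of mean $\theta$ and finite variance, $m\ge d/2$.*

**Proof** Write $p_j=\hat p_{S,\lambda}(j)$, and call $j$ good if $|p_j-\theta|\le\theta/2$. At any other input, both the squared error and the conditional excess risk are at least an absolute constant times $\theta^2$. So for small $c$, input $0$ and at least $d/2$ other inputs are good.

Let $m_j$ be the number of examples at $j$, and $s_j$ the sum of their labels. The first order condition is

$$s_j=m_j\psi(p_j)+\frac{m\lambda}{K(j,j)}\,p_j,\tag{13}$$

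where $\psi(t)=t$ for least squares and $\psi(t)=\tanh t$ for the logistic loss. If $m_j=0$ then $p_j=0$, so $j$ is not good. This proves (c).

In (a), at a good $j\ge1$, the sum $s_j$ is a positive multiple of $\tau$. Hence

$$\tau\le\frac{3\theta}2\Big(m_j+\frac{m\lambda}{d\mu}\Big).$$

Summing over the good inputs gives $\tau d/2\le\frac{3\theta}2m(1+\lambda/\mu)$, which is the first bound. At input $0$, (13) gives $m\tau\ge s_0\ge m\lambda\theta/(2\varepsilon)$, which is the second.

In (b), the first bound of (a) still holds with $\tau=1$. At input $0$, (13) reads $m_0(\theta-p_0)=m\lambda p_0/\varepsilon$. Since $\theta-p_0\le p_0$, this forces $\lambda\le\varepsilon$. $\square$

With $\mu=\tau\sqrt\varepsilon$, part (a) shows that the size in Theorem 4.1 is optimal for every admissible resolution and every value of $d_\mu$. With $\mu=\varepsilon$, it shows that the size in Corollary 4.1(a) is necessary when $\lambda=O(\varepsilon)$. Part (b) shows that if some labels are noiseless, no choice of $\lambda$ helps in the worst case. Thus the gain in the second row of the table requires both the noise and the stronger regularization.

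The supremum $M_\mu^2$ cannot be replaced by the mean $D_\mu$ in the size bound. To see this, change the logistic problem so that $d=\varepsilon^{-1/2}$ and, for $j\ge1$, $P(j)=\varepsilon$, $K(j,j)=1$ and $p_*(j)=\varepsilon^{1/4}/2$. Put the remaining mass at $0$. Then $\|p_*\|_H\le1$ and $D_{\sqrt\varepsilon}\le2$. For small $\varepsilon$, the same proof gives $\lambda\le4\sqrt\varepsilon$ and $d/2\le\frac34\varepsilon^{1/4}m(1+d\lambda)$. Hence $m\ge c\varepsilon^{-3/4}$, which is much larger than $D_{\sqrt\varepsilon}/\sqrt\varepsilon$.

## 6 Examples

In this section we consider well-specified logistic regression with $\|p_*\|_H\le1$ and large $n$, unless stated otherwise.

**Worst case effective dimension**

We may always take $d_\lambda=1/\lambda$ and $\varepsilon\asymp n^{-1/2}$. So for every bounded kernel and every input distribution, the learner (1) attains excess risk $O(n^{-1/2})$ from $O(\sqrt n)$ of its training examples. This is the parameter count suggested in [17]. If $\lambda$ stays of order $n^{-1/2}$, the worst-case number is $\Theta(n^{3/4})$.

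**Finite dimensional problems**

Suppose $M_\lambda^2\le d$ for all $\lambda$, where $2\le d\le\sqrt n$. Taking $d_\lambda=\min(d,1/\lambda)$ and $\varepsilon\asymp d/n$ gives

$$|S|=O\big(\min(\sqrt{nd},\ n/d)\big).$$

By Theorem 5.1(a), this order is optimal over such problems. It is not monotone in $d$: it peaks at $n^{2/3}$ when $d\asymp n^{1/3}$.

**Smoothing splines and polynomial growth**

Suppose $M_\lambda^2=O(\lambda^{-1/\beta})$ with $\beta\ge1$. The normalized periodic spline kernel of smoothness $s>1/2$ in [17] satisfies this with $\beta=2s$ when the input density is bounded below, because then $M_\lambda^2\le C\sum_{k\ge1}(1+\lambda k^{2s})^{-1}$. The minimax rate is $\varepsilon\asymp n^{-\beta/(\beta+1)}$; see [3]. Corollary 4.1(b) attains it with

$$|S|=O\big(\varepsilon^{-1/(2\beta)-1/2}\big)=O(\sqrt n).$$

With $d=\lfloor\mu^{-1/\beta}\rfloor$, (12) shows that the problems of Section 5 have $M_\lambda^2\le2\lambda^{-1/\beta}$ for all $\lambda\le1$. Taking $\mu=\sqrt\varepsilon$ proves that $\sqrt n$ is optimal over this class. Taking $\mu=\varepsilon$ in parts (b) and (c) gives the least squares lower bounds for the other two rows of the table.

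In terms of the number $m$ of examples used, random sampling gives $m^{-\beta/(\beta+1)}$ and optimal selection gives $m^{-2\beta/(\beta+1)}$. Over this class, selection exactly doubles the exponent. A pool of $O(m^2)$ examples suffices, and no larger pool improves the order.

**A selector who knows the target**

Theorem 4.1 with $q=p_*$ needs only (11). Under the same polynomial growth, a sample of size $n$ therefore contains, with probability at least $0.95$, a subset on which (1) with a suitable $\lambda$ has excess risk $O(n^{-2\beta/(\beta+2)})$. This is polynomially smaller than the minimax rate of the whole sample. It is a non-parametric form of the super-teaching effect of [11].

## 7 Conclusion

For logistic regression with noisy labels, the effective dimension answers two questions at two different scales. At scale $\varepsilon$ it bounds how many examples must be drawn, namely $d_\varepsilon/\varepsilon$. At scale $\sqrt\varepsilon$ it determines how many must be kept in the worst case, namely $d_{\sqrt\varepsilon}/\sqrt\varepsilon$. Under polynomial growth, the second number is the square root of the first.

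The results have three limitations. The selection uses a preliminary fit, so it reduces the stored data and the cost of refitting and prediction, but not the cost of the first fit. The risk bounds assume a minimizer over all of $H$, whereas [17] also allows an active convex constraint. Finally, the lower bounds are worst-case statements. Particular problems, such as splines with continuous inputs, may admit smaller subsets.

## A Results used in the proofs

A random vector $z$ is $s$-subgaussian if $Ee^{\langle v,z\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. It then has mean zero and $E\langle v,z\rangle^2\le s^2\|v\|^2$. In this appendix, $C$ is an absolute constant.

**Proposition A.1** ([14], Theorem 1) *Let $\ell(t,y)\ge0$ have a 2-Lipschitz derivative in $t$. Let $\mathcal F$ be a class with $\ell(h(x),y)\le b$ for all $h\in\mathcal F$, whose Rademacher complexity on any $n$ points is at most $R_n$. With probability at least $1-\delta$, for all $h\in\mathcal F$,*

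$$E\ell(h(x),y)\le2\hat E\ell(h(x),y)+C\big(R_n^2\ln^3n+b\ln(1/\delta)/n\big).$$

**Proposition A.2** ([2]) *Given finitely many vectors $v_l$ of Euclidean norm at most $1$, a randomized polynomial-time algorithm returns signs $\xi_l$ such that $\sum_l\xi_lv_l$ is $C$-subgaussian.*

**Proposition A.3** *If $z$ is $s$-subgaussian and the $A_i$ are symmetric matrices of order at most $n$, then*

$$E\Big\|\sum_iz_iA_i\Big\|\le Cs\sqrt{\ln2n}\,\Big\|\sum_iA_i^2\Big\|^{1/2}.$$

The norm is a supremum of linear forms in $z$. Talagrand's comparison inequality therefore reduces the claim to Gaussian $z$, where it is the matrix Khintchine inequality. See [15], Chapters 5 and 8.
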